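# Solving Cardinality Constraints on Nested Finite Sets without Rewriting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cristiá and Rossi gave a solver for quantifier-free formulas over nested finite sets with cardinality and linear integer arithmetic. Their main result is that it can be implemented so that it always stops and returns finitely many satisfiable irreducible formulas, which together describe all solutions of the input. The proof rests on the theory of the CLP(SET) rewriting system and on a decision procedure of Zarba. We give a short proof, for the whole language and the same irreducible forms, by replacing the solver's rewriting loop with one finite case split. The semantics is the usual one: well-founded sets, free function symbols and infinitely many ur-elements. The only outside result used is the decidability of linear integer arithmetic. Solution-preserving rewrite rules may still be run for any bounded number of steps; we do not prove that unbounded rewriting terminates.

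## 1 Introduction

Specifications written in set-based notations such as B and Z often mention both the elements of a set and their number. A tool that reasons about them has to decide formulas mixing membership, set operations and arithmetic. In Constraint Logic Programming (CLP) it must also produce answers that describe every solution.

Cristiá and Rossi (2021a) provide such a solver, $SAT_{|\cdot|}$, as part of the $\{log\}$ tool. Its main loop rewrites a formula of their language $\mathcal L_{|\cdot|}$ into *irreducible* formulas, and a final test checks the cardinalities. They state its correctness in three theorems: the answers have the same solutions as the input, each answer is satisfiable, and some implementation always terminates. Their proofs import the correctness of the CLP(SET) rewrite rules, the termination theorem for those rules (Dovier et al. 2000, Theorem 10.10), and the decision procedure of Zarba (2002).

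In this paper we prove the three theorems without these results. The termination theorem asks for some implementation, and we choose one in which the main loop is replaced by a case split. Termination of rewriting is delicate because constraints reactivate one another. An inequality between sets creates a new element, that element is inserted into other sets, and comparing it with their elements creates more inequalities.

The main idea is never to create an element. We guess which subterms of the input are equal and which belong to which. Each set then consists of some named elements and an anonymous remainder. Everything still to be said about the remainders, *including that two of them differ*, is a linear condition on the sizes of their unions. The remainders can therefore be filled with unused integers, however deeply the input is nested.

The resulting proof has three features: *a)* it needs no rewrite rules and no termination measure; *b)* it needs no witnesses for inequalities and no translation into another set theory; and *c)* its model construction works for every irreducible formula, so it also covers the answers of the original solver.

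*Structure of the paper.* Section 2 recalls the language. Sections 3 and 4 describe the solver, and Section 5 proves the three theorems and relates them to the original rewriting loop. Section 6 discusses earlier work and Section 7 concludes. Two short equivalences are checked in Appendix A.

## 2 $\mathcal L_{|\cdot|}$: nested finite sets with cardinality

### 2.1 Syntax

Each variable and term has one of three sorts.

- *Integer terms* are linear expressions in integer variables, with integer coefficients.
- *Set terms* are set variables, $\emptyset$, and $\{t\sqcup s\}$, where $t$ is any term and $s$ is a set term.
- *Ur-terms* are ur-variables and $f(t_1,\dots,t_k)$, where $k\ge0$, $f$ is an uninterpreted symbol and the $t_i$ are any terms.

We write $\{t_1,\dots,t_k\sqcup s\}$ for iterated insertion into $s$. For $k=0$ this is $s$ itself.

The *constraints* are
$$t=t',\quad t\ne t',\quad t\in s,\quad t\notin s,\quad un(s,s',s''),\quad s\parallel s',\quad size(s,i),\quad i\le j,$$
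where $t,t'$ are any terms, $s,s',s''$ are set terms and $i,j$ are integer terms. An *integer constraint* is $=$, $\ne$ or $\le$ between integer terms. *Formulas* are built from constraints, $true$ and $false$ using $\land$ and $\lor$.

### 2.2 Semantics

The domain $D$ is the disjoint union of $\mathbb Z$, a collection of ur-elements, and the collection of all finite subsets of $D$. The term $\{t\sqcup s\}$ denotes $\{t\}\cup s$. The constraints $un(A,B,C)$, $A\parallel B$ and $size(A,m)$ mean $C=A\cup B$, $A\cap B=\emptyset$ and $|A|=m$. A *solution* is a sort-respecting valuation that makes a formula true.

Throughout we use the following standard properties.

- **(S1)** There are infinitely many ur-elements.
- **(S2)** Uninterpreted symbols are free: $f(\bar d)=g(\bar e)$ only if $f=g$ and $\bar d=\bar e$.
- **(S3)** Objects are well founded. Each has a *height*, the least natural number exceeding the heights of its elements (for a set) or of its arguments (for $f(\bar d)$). All other objects have height $0$.

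Cristiá and Rossi inherit (S2) and (S3) from CLP(SET). Their satisfiability theorem also requires (S1), since an irreducible formula can declare any number of ur-variables pairwise distinct.

By (S3), the value of a subterm is never higher than the value of the whole term.

## 3 $SAT^*_{|\cdot|}$: a solver based on one case split

### 3.1 The solver

Answers have the form prescribed by Cristiá and Rossi (2021a, Definition 10). We make explicit that the two sides of an equation have the same sort.

**Definition 1 (Irreducible formula).** A conjunction $\Psi$ is *irreducible* if each conjunct is an integer constraint or has one of the forms below. Here $X$ is a set variable or an ur-variable, and $A,B,C$ are set variables.

- (i) $X=t$, where $t$ has the sort of $X$, and $X$ has no other occurrence in $\Psi$.
- (ii) $X\ne t$, where $X$ does not occur in $t$ and is not an argument of $un$ or $size$ in $\Psi$.
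- (iii) $t\notin A$, where $A$ does not occur in $t$.
- (iv) $un(A,B,C)$, where $A$ and $B$ are distinct.
- (v) $A\parallel B$, where $A$ and $B$ are distinct.
- (vi) $size(A,c)$, where $c$ is a variable or a non-zero constant.

**Algorithm 1 (The solver $SAT^*_{|\cdot|}$).** Put the input $\Phi$ in disjunctive normal form. For each disjunct $\Gamma$ and each diagram of $\Gamma$ (Definition 2):

1. write down the formula $\Theta$ of Section 3.2;
2. turn $\Theta$ into an irreducible formula $\Psi$, or discard the diagram (Section 3.3);
3. return $\Psi$ if $\mathsf{solve\_size}$ accepts it (Section 4).

If nothing is returned, the answer is $false$.

### 3.2 Set solving

Let $T$ be the set of terms and subterms of $\Gamma$, where integer terms are not decomposed.

**Definition 2 (Diagram).** A *diagram* of $\Gamma$ consists of the following data.

- A partition of $T$ in which each class has a single sort. Each class receives a fresh variable of that sort, its *name*. We write $[t]$ for the name of the class of $t$, and $V$ for the set of names.
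- A subset $M_A\subseteq V$ for each set name $A$.

Intuitively, $M_A$ lists the named elements of $A$. A diagram determines three conjunctions.

**Flat** restates $\Gamma$ in terms of names. It consists of:

- $p([t_1],\dots,[t_k])$ for each constraint $p(t_1,\dots,t_k)$ of $\Gamma$;
- the *link* $t=[t]$ for each $t\in T$ that is a variable or an integer term;
- $[t]=g([t_1],\dots,[t_k])$ for every other term $t=g(t_1,\dots,t_k)$ in $T$.

Equations of the last kind with $g$ uninterpreted are called *ur-equations*.

**Dist** consists of $x\ne y$ for all distinct names $x,y$.

**Split** separates named elements from remainders. For each set $J$ of one, two or three set names, take a fresh set variable $R_J$ and a fresh integer variable $n_J$. We omit braces in subscripts, so $n_{AB}$ is $n_{\{A,B\}}$ and $n_{AA}$ is $n_A$. Split consists of:

- $A=\{M_A\sqcup R_A\}$ for each set name $A$, with $M_A$ listed in any order;
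- $x\notin R_A$ for each name $x$ and each set name $A$;
- $un(R_A,R_{J\setminus\{A\}},R_J)$ for each $J$ with $|J|\ge2$, using one fixed $A\in J$;
- $size(R_J,n_J)$ for each $J$.

Thus, if $N$ denotes the set of values of the names, every solution of Split satisfies
$$R_A=A\setminus N,\qquad n_J=\Big|\bigcup_{A\in J}R_A\Big|. \tag{1}$$

We now simplify Flat and Dist.

**Flat\*** is obtained from Flat by Table 1, in which $x,y,m,A,B,C$ are names. A constraint in the first column is replaced by the third column if the diagram passes the test in the second, and by $false$ otherwise. Links, ur-equations and $\le$-constraints are kept.

*Table 1. Evaluating constraints on a diagram.*

| Constraint | Test on the diagram | Replacement |
|---|---|---|
| $x=y$ | $x,y$ are the same name | $true$ |
| $x\ne y$ | $x,y$ are distinct names | $true$ |
| $x\in A$ | $x\in M_A$ | $true$ |
| $x\notin A$ | $x\notin M_A$ | $true$ |
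| $A=\emptyset$ | $M_A=\emptyset$ | $n_A=0$ |
| $A=\{x\sqcup B\}$ | $M_A=\{x\}\cup M_B$ | $n_A=n_B=n_{AB}$ |
| $un(A,B,C)$ | $M_C=M_A\cup M_B$ | $n_C=n_{AB}=n_{ABC}$ |
| $A\parallel B$ | $M_A\cap M_B=\emptyset$ | $n_{AB}=n_A+n_B$ |
| $size(A,m)$ | none | $m=\lvert M_A\rvert+n_A$ |

**Dist\*** is $false$ if two different ur-equations have the same left side or the same right side. Otherwise it consists of:

- (a) $i\ne j$ for distinct integer names $i,j$;
- (b) $n_A+n_B\ne 2n_{AB}$ for distinct set names $A,B$ with $M_A=M_B$;
- (c) $u\ne v$ for distinct ur-names $u,v$ such that $u$ is not the left side of an ur-equation.

Finally, put
$$\Theta\;=\;\mathrm{Flat}^*\land\mathrm{Split}\land\mathrm{Dist}^*.$$

### 3.3 Irreducible constraints

Discard the diagram if $\Theta$ contains $false$. Otherwise each name has at most one *definition*, meaning an ur-equation or an equation $A=\{M_A\sqcup R_A\}$ with that name on the left. Draw an edge from each defined name to every name on the right of its definition. Discard the diagram if this graph has a cycle.

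If there is no cycle, eliminate the defined names one by one, substituting each definition and deleting it. Then delete every $t\notin R_A$ in which $R_A$ occurs in $t$, and every $u\ne t$ arising from (c) in which $u$ occurs in $t$. Call the result $\Psi$.

The formula $\Psi$ is irreducible. Integer constraints are untouched, because integer names have no definitions. Each set variable or ur-variable of $\Gamma$ occurs only on the left of its link, which therefore has form (i). The remaining constraints from (c) have form (ii), and those from Split have forms (iii), (iv) and (vi).

**Example 1.** Let $\Gamma$ be $Y\in X\land size(X,m)\land size(Y,m)$. Give $X,Y,m$ distinct names $A,B,k$, and take $M_A=\{B\}$ and $M_B=\emptyset$. Apart from the $un$ and $size$ constraints of Split, $\Psi$ is
$$\begin{aligned}&X=\{R_B\sqcup R_A\}\land Y=R_B\land R_B\notin R_A\land k\notin R_A\land k\notin R_B\\ &\quad\land\ m=k\land k=1+n_A\land k=n_B.\end{aligned}$$
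A diagram that puts $X$ and $Y$ in one class is discarded, since it either fails the membership test or has a cycle. □

## 4 Cardinality solving ($\mathsf{solve\_size}$)

Let $\Psi$ be any irreducible formula, and let $W$ consist of the set variables that are arguments of $un$, $\parallel$ or $size$ in $\Psi$. A *place* is a non-empty $\pi\subseteq W$ such that:

- for each $un(A,B,C)$ in $\Psi$, we have $C\in\pi$ if and only if $A\in\pi$ or $B\in\pi$;
- for each $A\parallel B$ in $\Psi$, at most one of $A,B$ is in $\pi$.

Places are the Venn regions that may be non-empty. Take a fresh integer variable $v_\pi$ for each place. The system $Z(\Psi)$ consists of the integer constraints of $\Psi$, the inequalities $0\le v_\pi$, and
$$c=\sum_{\pi\ni A}v_\pi\qquad\text{for each } size(A,c)\text{ in }\Psi. \tag{2}$$

The routine $\mathsf{solve\_size}$ accepts $\Psi$ if $Z(\Psi)$ has an integer solution. This is effective, because solvability over $\mathbb Z$ of a finite system of linear $=$, $\ne$ and $\le$ constraints is decidable (Presburger 1929).

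The test is equivalent to that of Cristiá and Rossi, who enumerate the possible sets $\{\pi: v_\pi>0\}$ and solve one system for each.

## 5 $SAT^*_{|\cdot|}$ is a decision procedure for $\mathcal L_{|\cdot|}$

All statements in this section refer to the semantics of Section 2.2.

**Theorem 1 (Equisatisfiability).** *A valuation of the variables of a formula $\Phi$ is a solution of $\Phi$ if and only if it extends to a solution of one of the irreducible formulas returned by $SAT^*_{|\cdot|}(\Phi)$.*

*Proof.* It suffices to treat one disjunct $\Gamma$. We follow the algorithm.

*Choosing a diagram.* By induction on $t$, Flat forces $[t]$ and $t$ to have the same value. Hence Flat implies $\Gamma$.

Conversely, take a solution of $\Gamma$. Partition $T$ by value and give each name the value of its class. Let $M_A$ consist of the names whose values belong to the value of $A$. Put $R_J=\bigcup_{A\in J}(A\setminus N)$ and $n_J=|R_J|$. This satisfies $\mathrm{Flat}\land\mathrm{Split}\land\mathrm{Dist}$.

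*Passing to $\Theta$.* By Lemmas 1 and 2 of Appendix A, $\mathrm{Flat}\land\mathrm{Split}\land\mathrm{Dist}$ implies $\Theta$. Conversely, $\Theta$ contains Split and the ur-equations. So it implies Dist by Lemma 2, and then Flat by Lemma 1.

*Passing to $\Psi$.* In a solution of $\Theta$, each edge of the graph leads from an object to one of its elements or arguments, so height strictly decreases. Hence discarded diagrams have no solutions. Eliminating acyclic definitions of fresh variables preserves the solutions on all other variables.

The constraints deleted afterwards are always true. If $R_A$ occurs in $t$, then $t$ is at least as high as $R_A$, so $t\notin R_A$. If $u\ne t$ arises from (c) and $u$ occurs in $t$, then $t$ has the form $f(\dots)$ with $u$ inside an argument, so $t$ is higher than $u$.

*The final test.* Take a solution of $\Psi$. For each object $d$, the set $\{A\in W: d\in A\}$ is empty or a place. Let $v_\pi$ count the objects for which it equals $\pi$. This solves $Z(\Psi)$, so $\mathsf{solve\_size}$ rejects no satisfiable formula. □

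**Theorem 2 (Satisfiability of the answers).** *Every irreducible formula $\Psi$ accepted by $\mathsf{solve\_size}$ is satisfiable.*

*Proof.* The left side of an equation of form (i) occurs nowhere else and can be assigned last. So we may assume there are no such equations.

*Integer variables.* Fix a solution of $Z(\Psi)$, and give any other integer variables the value $0$. Call an integer *unused* if it is not the value of an integer term occurring in $\Psi$. There are infinitely many unused integers. Whatever values the other variables receive, no term of $\Psi$ denotes one.

*Set variables.* Choose pairwise disjoint sets $P_\pi$ of unused integers with $|P_\pi|=v_\pi$. If $A$ is an argument of $un$ or $size$, put
$$A=\bigcup_{\pi\ni A}P_\pi .$$
Give every other set variable $X$ the value $\{b_X\}$, where the $b_X$ are distinct unused integers outside all the $P_\pi$. The following then hold for all values of the ur-variables.

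- Constraints (iv) hold by the definition of a place, and constraints (vi) hold by (2).
- A constraint (v) holds by the definition of a place if both sides are arguments of $un$ or $size$. Otherwise one side is some $\{b_X\}$, and $b_X$ belongs to no other set variable.
- Constraints (iii) hold because set variables contain only unused integers.
- Consider a constraint $X\ne t$ of form (ii) with $X$ a set variable, so that $X=\{b_X\}$. It holds trivially unless $t$ is a set term. In that case $t=\{t_1,\dots,t_k\sqcup s\}$, where $k\ge0$ and $s$ is $\emptyset$ or a variable other than $X$. No $t_i$ denotes $b_X$, and $b_X\notin s$. So $X\ne t$.

*Ur-variables.* There remain, say, $r$ constraints $X\ne t$ with $X$ an ur-variable. By (S1), fix $r+1$ ur-elements, and assign one to each ur-variable uniformly and independently at random. Since $X$ does not occur in $t$, each constraint fails with probability at most $1/(r+1)$. Hence some assignment satisfies all $r$. □

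**Theorem 3 (Termination).** *$SAT^*_{|\cdot|}$ terminates on every formula. On an input with $n$ symbols it returns at most $2^{O(n^2)}$ formulas.*

*Proof.* There are at most $2^n$ disjuncts. Each has at most $n^n$ partitions, and each partition has at most $2^{n^2}$ choices of the sets $M_A$. Each diagram requires a finite construction and at most one call to $\mathsf{solve\_size}$. □

Consequently $\Phi$ is satisfiable exactly when $SAT^*_{|\cdot|}(\Phi)$ is not $false$, and the answers form a finite representation of all its solutions.

Rewriting can be kept in front of the case split. Call a rewriting step *solution-preserving* if it replaces a formula by finitely many alternatives whose disjunction is equivalent to it, with fresh variables read existentially.

**Corollary 1.** *Fix $b\ge0$. Run the main loop of $SAT_{|\cdot|}$ with any effective solution-preserving steps, in any order. Apply $\mathsf{solve\_size}$ to the branches that reach an irreducible formula within $b$ steps, and pass the current formula of every other branch to Algorithm 1. This solver terminates, and its answers are irreducible, satisfiable and together equivalent to the input.*

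*Proof.* The rewriting tree cut at depth $b$ is finite, and the disjunction of its leaves is equivalent to the input. On irreducible leaves, $\mathsf{solve\_size}$ decides satisfiability, by Theorem 2 and the last paragraph of the proof of Theorem 1. Theorems 1–3 apply to the other leaves. □

**Remark 1.** We do not prove that the rewriting loop stops without a bound. Read literally, the rules printed by Cristiá and Rossi (2021a) need not stop, so some choice of implementation is necessary. Let $i$ be an integer variable. Their rule (5), followed by the second alternative of their rule (2), turns $un(\{i\sqcup C\},A,B)$ into $un(\{i\sqcup C\},A,N)$ with $N$ fresh. Only $i\ne i$ refutes this branch, and integer constraints are postponed until after the loop. Testing them earlier removes this particular branch.

To use their rules in Corollary 1, one must also read $size(A,m)$ for $size(N,m)$ in their rule (10), as in Cristiá and Rossi (2021b). □

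## 6 Related work

The language, the irreducible forms and the three correctness statements are due to Cristiá and Rossi (2021a), who build on Dovier et al. (2000). The CLP(SET) rules repeatedly write a set as $\{x\sqcup N\}$ with $x\notin N$. Our formula Split does this once, for all names simultaneously.

Dovier et al. (2006) give a simpler termination proof for set unification, which concerns equations only. Katz and Cristiá (2026) have mechanized the partial correctness of the rules for $=$, $\ne$, $\in$ and $\notin$, without union or cardinality. Following Dovier et al. (2000), they satisfy solved forms by nested singletons of suitably spaced depths. In Theorem 2, unused integers do that job.

The ideas closest to ours come from Computable Set Theory. Places, the guessing of equalities and of an acyclic membership relation, and the reduction of cardinality to additive arithmetic go back to Ferro et al. (1980); see also Cantone et al. (2001). The minimal-height argument in Lemma 2 adapts the familiar proof that the Mostowski collapse of an extensional relation is injective. Hibti et al. (1993) reduce satisfiability over hereditarily finite sets with atoms to integer programming, and describe set unifiers through the integer solutions. Zarba (2002) guesses arrangements of elements and places for stratified sets of ur-elements, and the test of Section 4 comes from his procedure by way of Cristiá and Rossi.

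Guessing identifications and excluding cycles is also standard when unification algorithms are combined (Baader and Schulz 1996). Expressing set equality through cardinalities is standard for Boolean algebra with Presburger arithmetic (Kuncak et al. 2006). Bansal et al. (2018) separate reasoning about members from reasoning about cardinalities in an SMT calculus.

We claim none of these devices as new. Our contribution is to combine them so that they produce the irreducible answers of the full language directly, which makes the analysis of a rewriting system unnecessary.

## 7 Concluding Remarks

We have shown that one case split, one round of substitution and one integer test per case suffice to solve $\mathcal L_{|\cdot|}$. Cardinality makes the proof easier. The constraint $n_A+n_B\ne2n_{AB}$ says that two remainders differ without naming an element on which they differ, so the set of names never grows.

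Enumerating all diagrams is not meant to compete with $\{log\}$ in speed. By Corollary 1, an implementation can keep its solution-preserving rules and use the enumeration only on branches that run too long.

## Appendix A Proofs

Fix a diagram. As before, $N$ is the set of values of the names under the valuation at hand.

**Lemma 1 (Evaluation of constraints).** *A solution of $\mathrm{Split}\land\mathrm{Dist}$ satisfies $\mathrm{Flat}$ if and only if it satisfies $\mathrm{Flat}^*$.*

*Proof.* By Dist, the valuation is a bijection from $V$ onto $N$. By Split, $A\cap N$ is the image of $M_A$, and $A\setminus N=R_A$. This settles the first four rows of Table 1 and the last.

Each of the other four constraints holds exactly when it holds both inside $N$ and outside $N$. Inside $N$ it is the test in the second column. Outside $N$ it reads, respectively,
$$R_A=\emptyset,\qquad R_A=R_B,\qquad R_C=R_A\cup R_B,\qquad R_A\cap R_B=\emptyset .$$
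Finite sets $P,Q$ are equal exactly when $|P|=|Q|=|P\cup Q|$, and disjoint exactly when $|P\cup Q|=|P|+|Q|$. By (1), these four conditions are therefore those of the third column. □

**Lemma 2 (Distinctness of names).** *A solution of $\mathrm{Split}$ and of the ur-equations satisfies $\mathrm{Dist}$ if and only if it satisfies $\mathrm{Dist}^*$.*

*Proof.* By (1) we have $n_A,n_B\le n_{AB}$, so the constraint in (b) says exactly that $R_A\ne R_B$.

Assume Dist. Two ur-equations with the same right side have left sides of equal value, hence the same left side. Two with the same left side have, by (S2), the same symbol and arguments of equal values, hence the same right side. So Dist\* is not $false$. Conditions (a) and (c) are part of Dist. Condition (b) holds because $M_A=M_B$ and $R_A=R_B$ would give $A=B$.

Now assume Dist\*, and suppose that distinct names $x,y$ have the same value $d$. Choose them with $d$ of least height. They have the same sort, and by (a) they are not integer names.

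- *They are ur-names.* By (c), each is the left side of an ur-equation. The two right sides are different terms with value $d$. By (S2) they have the same symbol, and at some argument position they contain distinct names with the same value. That value is an argument of $d$.
- *They are set names.* By (1), $R_x=d\setminus N=R_y$, so $M_x\ne M_y$ by (b). By symmetry, let $z\in M_x\setminus M_y$. The value of $z$ belongs to $d$ but not to $R_y$, so it is also the value of some $z'\in M_y$. Thus the distinct names $z,z'$ have the same value, which is an element of $d$.

In both cases two distinct names share a value of smaller height than $d$, a contradiction. □
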